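# Tight Iteration Bounds for a Modified Benders Decomposition Method for Hub Location Problems in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of iterations of multi-cut Benders decomposition for the *uncapacitated r-allocation p-hub median problem*. We assume metric distances, a transfer coefficient below the collection and distribution coefficients, and link costs that do not decrease with length. Mokhtar, Krishnamoorthy and Ernst proposed an empirical modification of the Magnanti–Wong rule for selecting cuts. We prove that this rule, with simple tie-breaking, reaches relative gap $\varepsilon$ in $O(p\log\Delta)$ iterations, where $\Delta$ is the aspect ratio of the distances. The constant depends on $\varepsilon$, $r$, the cost coefficients and the doubling dimension, but not on the number $n$ of nodes. For $r=2$ this order is optimal in the worst case, even among methods that add every optimal dual solution in every iteration. In contrast, Pareto-optimal cuts from the uniform core point can need $\Omega(n)$ iterations on a line. Weakening each cut slightly removes the dependence on $r$. When the number of hubs is free, a repair step gives $O(\log\Delta)$ iterations. For facility location, the bounds with weakened cuts hold in every metric. For hub location, we show that no choice of one cut per pair and iteration avoids an exponential dependence on the dimension.

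**keywords:** Hub Location, p-Hub Median, Benders Decomposition, Iteration Complexity, Core Points

## 1 Introduction

Postal, airline and telecommunication networks consolidate their traffic at *hubs*, between which it travels at a discount. The $p$-hub median problem asks for the location of $p$ hubs and an allocation of the nodes to them at least total cost (O'Kelly [17], Campbell [4]). A node may be allocated to one hub, to any number of hubs, or to at most $r$ hubs (Yaman [19]). Mokhtar et al. [16] require exactly two allocations per node, so that the network survives the failure of an access link. Their problem is denoted by U2ApHMP.

Benders decomposition [1] is among the most successful exact methods for these problems (de Camargo et al. [6], Contreras et al. [5]). The same is true for facility location and the $p$-median problem (Fischetti et al. [8], Duran-Mateluna et al. [7]). The subproblems are degenerate, so each iteration has many cuts to choose from. Magnanti and Wong [15] select a Pareto-optimal cut by maximising its value at a *core point*. Later criteria include those of Papadakos [18], Fischetti et al. [9], Brandenberg and Stursberg [3], and Hosseini and Turner [10].

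Mokhtar et al. [16] observed that Pareto optimality is a poor predictor of convergence for U2ApHMP. Their best method gives weight zero to the constant term of the cut in the Magnanti–Wong objective, a choice that they made by experiment. The method solved instances with over a hundred nodes in a few dozen iterations. This leaves two questions. Why are so few iterations needed, and could another choice of cuts do substantially better?

The general theory does not answer them. Birge and Louveaux [2] bound the iterations of the multi-cut method by counting linear pieces of the subproblem value functions. Here, a direct count of this kind gives $n^{O(r)}$. Lan [12], and Zhang and Sun [21], use packing arguments to bound the iterations of related cutting plane methods for a given tolerance. Their bounds are exponential in the number of variables passed to the subproblems, which is $n^2$ in our case. We know of no earlier bound for hub location that is independent of $n$.

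In this paper, we answer both questions in the worst case, for a fixed relative gap and metrics of bounded doubling dimension, such as the Euclidean plane. We assume that the transfer coefficient is smaller than the other two cost coefficients, and that longer access links do not cost less. For fixed $r$, we show that the rule of [16] needs only $O(p\log\Delta)$ iterations, where $\Delta$ is the ratio of the largest to the smallest positive distance (Theorem 3.4). The bound is independent of $n$, the demands and the fixed costs. For U2ApHMP, no method that chooses among the optimal dual solutions at the current design improves this order (Theorem 4.1). The standard Magnanti–Wong rule does not attain it: with the uniform core point, it can need about $n/2$ iterations on $n$ equally spaced points (Theorem 4.2).

The analysis also suggests a new step, which is to weaken every cut slightly. This makes the bound independent of $r$, and so covers multiple allocation. When the number of hubs is free, the bound becomes $O(\log\Delta)$ after a simple repair of the master solutions (Theorem 3.5). For uncapacitated facility location, we obtain gap $\varepsilon$ in $O(\varepsilon^{-3}\log\Delta)$ iterations in every metric (Corollary 3.6). Without the weakening, every choice of optimal dual solutions can need $\Omega(\sqrt n)$ iterations on a line with $\Delta=O(\sqrt n)$ (Theorem 4.3). Inexact cuts are usually introduced to save time in the subproblems (Zakeri et al. [20]). Here they reduce the worst-case number of iterations exponentially.

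Our upper bounds use a packing argument, as in [12, 21], but we pack in the underlying metric, one origin-destination pair and one scale at a time. To combine the pairs, we use the sensitivity bound of Langberg and Schulman [13] from the theory of coresets. The repair step uses filtering in the manner of Lin and Vitter [14]. All our bounds count iterations rather than running time.

In Section 2, we state the problem and bound the contribution of each pair to the routing cost. Section 3 describes the method and proves the upper bounds. Section 4 gives the lower bounds, including one which shows that the assumption on the dimension cannot be dropped.

## 2 Problem Statement

We are given a set $N$ of $n$ nodes with symmetric distances $d_{ij}$ that satisfy the triangle inequality. Distinct nodes may share a location. We write $d(i,S)=\min_{k\in S}d_{ik}$. Each pair $e=(i,j)\in N\times N$ has a demand $W_{ij}\ge0$, and pairs with no demand are ignored. Opening hub $k$ costs $F_k\ge 0$, and linking node $i$ to hub $k$ costs $G_{ik}\ge0$. A unit of flow on the path $i-k-l-j$ costs
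$$C_{ijkl}=\chi d_{ik}+\alpha d_{kl}+\delta d_{lj}.$$
We make two assumptions throughout.

* **(A1)** $0\le\alpha<\min\{\chi,\delta\}$.
* **(A2)** $G_{ik}=\varphi_i(d_{ik})$, where each $\varphi_i$ is nondecreasing.

Both hold in the experiments of [16], and (A2) holds whenever there are no link costs. We set
$$\kappa=\max\Big\{\frac{\chi+\alpha}{\chi-\alpha},\ \frac{\delta+\alpha}{\delta-\alpha}\Big\}\ge 1 .$$

Let $\Delta\ge2$ be an upper bound on the ratio of any two positive distances. The *doubling dimension* is the least $D\ge1$ such that every subset of $N$ can be partitioned into at most $2^D$ sets of at most half its diameter. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $\chi$, $\alpha$ and $\delta$.

### 2.1 Mathematical Formulation

Let $1\le r_0\le r$ be the least and the greatest number of allocations of a node. We use the path formulation
$$
\begin{aligned}
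\min\quad&\sum_kF_kh_k+\sum_{i,k}G_{ik}z_{ik}+\sum_{i,j,k,l}W_{ij}C_{ijkl}x_{ijkl}\\
\text{s.t.}\quad&\sum_k h_k=p,\qquad r_0\le\sum_kz_{ik}\le r,\qquad z_{ik}\le h_k,\\
&\sum_{k,l}x_{ijkl}=1,\qquad\sum_lx_{ijkl}\le z_{ik},\qquad\sum_kx_{ijkl}\le z_{jl},\\
&h_k,z_{ik}\in\{0,1\},\qquad x_{ijkl}\ge0,
\end{aligned}
$$
which we assume to be feasible. We call this the *$p$-hub model*. The *free model* omits the constraint $\sum_kh_k=p$. The case $r_0=r=2$ of the $p$-hub model is U2ApHMP. Single allocation is the case $r=1$, and multiple allocation is the case $r_0=1$, $r=n$, $G=0$.

A *design* $X$ is a feasible choice of $(h,z)$. We describe it by its hub set $H$ and the sets $S_i\subseteq H$ of hubs to which the nodes $i$ are allocated. Let $\Phi(X)$ be its total hub and link cost, and let
$$Q_{ij}(X)=\min_{k\in S_i,\,l\in S_j}C_{ijkl},\qquad R(X)=\sum_eW_eQ_e(X),\qquad Z(X)=\Phi(X)+R(X).$$
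The optimal value is $\mathrm{OPT}=\min_XZ(X)$.

### 2.2 Sensitivity of the Routing Cost

By (A1) and the triangle inequality,
$$Q_{ij}(X)\ge\max\{\chi d(i,H)+\delta d(j,H),\ \alpha d_{ij}\},\tag{1}$$
$$Q_{ij}(X)\le\alpha d_{ij}+2\chi d(i,S_i)+2\delta d(j,S_j).\tag{2}$$
Define
$$o_i=\sum_j(\chi W_{ij}+\delta W_{ji}),\qquad P(H)=\sum_io_i\,d(i,H),\qquad A=\alpha\sum_{i,j}W_{ij}d_{ij}.$$
Then (1) gives $R(X)\ge\max\{P(H),A\}$.

We call a design *proper* if $d(i,S_i)\le\kappa\, d(i,H)$ for every node $i$. The next lemma adapts the argument of Langberg and Schulman [13] for the $p$-median problem.

**Lemma 2.1.** *In the $p$-hub model there are numbers $\sigma_e\ge0$ with $\sum_e\sigma_e\le7\kappa p$ such that $W_eQ_e(X)\le\sigma_eR(X)$ for every pair $e$ and every proper design $X$.*

*Proof.* We only consider nodes with $o_i>0$, and we read $0/0$ as $0$. Let $H^\circ$ minimise $P$ over all sets of $p$ nodes. Let $c(i)$ be a nearest node of $H^\circ$ to $i$, and let $O_c$ be the sum of $o_i$ over the nodes with $c(i)=c$.

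Let $X$ be proper, with hub set $H$. Multiplying $d(c,H)\le d_{ci}+d(i,H)$ by $o_i$ and summing over the nodes with $c(i)=c$ gives
$$O_c\,d(c,H)\le P(H^\circ)+P(H)\le2P(H).$$
Therefore
$$d(i,H)\le d_{i,c(i)}+d(c(i),H)\le s_iP(H),\qquad\text{where}\quad s_i=\frac{d_{i,c(i)}}{P(H^\circ)}+\frac{2}{O_{c(i)}}.$$
Note that $\sum_io_is_i\le1+2p$. By (2) and properness, the numbers
$$\sigma_{ij}=W_{ij}\big(\alpha d_{ij}/A+2\kappa(\chi s_i+\delta s_j)\big)$$
satisfy the required inequality. Their sum is at most $1+2\kappa(1+2p)\le7\kappa p$. □

## 3 Benders Decomposition

For a fixed design, the routing problem separates by pairs. A *cut* for the pair $(i,j)$ is a feasible solution $(f,u,v)$ of the dual subproblem for one unit of flow, that is,
$$f-u_k-v_l\le C_{ijkl},\qquad u_k,v_l\ge0\qquad\forall k,l\in N.\tag{3}$$
Its *value* at a design $X$ is
$$f-\sum_{k\in S_i}u_k-\sum_{l\in S_j}v_l .$$
By duality, the greatest value of a cut at $X$ is $Q_{ij}(X)$. A cut that attains this value is *exact* at $X$.

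Given the cuts generated so far, let $\eta_e(X)$ be the maximum of $0$ and the values at $X$ of the cuts for $e$. The master problem is
$$\text{MP:}\qquad LB=\min_X\ \Phi(X)+\sum_eW_e\,\eta_e(X).$$
Since $\eta_e\le Q_e$, we have $LB\le\mathrm{OPT}$.

### 3.1 Flat Cuts and Shaved Cuts

Among the cuts that are exact at the current design, the method of [16] selects one that maximises
$$m_0f-\sum_km_{ik}u_k-\sum_lm_{jl}v_l .\tag{4}$$
When $m_0=1$ and $m$ is the $z$-part of a point in the relative interior of the convex hull of the designs, this is the rule of Magnanti and Wong [15]. The modified rule in [16, Section 3.4] takes $m_0=0$ and particular positive weights.

We call a maximiser of (4) with $m_0=0$ and *any* strictly positive weights a *flat cut*. The weights may change from pair to pair and from iteration to iteration.

**Lemma 3.1.** *Let $(f,u,v)$ be a flat cut for $(i,j)$ at $X$. Then $f=Q_{ij}(X)$, and $u$ vanishes on $S_i$. Moreover, for all $k,k'\in N$,*
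$$u_{k'}\le\max\{0,\ u_k+\chi(d_{ik}-d_{ik'})+\alpha d_{kk'}\},\tag{5}$$
*and the following hold:*

1. *$u_k=0$ if $\chi d_{ik}\ge f$;*
2. *$u_{k'}\le u_k+2\chi d_{kk'}$;*
3. *$u_{k'}\le u_k$ if $d_{ik'}\ge\kappa d_{ik}$.*

*The same statements hold for $v$, with $j$ and $\delta$ in place of $i$ and $\chi$.*

*Proof.* Let $\hat k\in S_i$ and $\hat l\in S_j$ attain $Q=Q_{ij}(X)$. By exactness and (3),
$$Q=f-\sum_{k\in S_i}u_k-\sum_{l\in S_j}v_l\le f-u_{\hat k}-v_{\hat l}\le Q .$$
So $u$ vanishes on $S_i\setminus\{\hat k\}$, and $v$ vanishes on $S_j\setminus\{\hat l\}$.

Suppose that $a=u_{\hat k}>0$. Replace $f$ by $f-a$ and every $u_k$ by $(u_k-a)^+$. This preserves (3) and exactness, and it increases (4), which is a contradiction. Hence $u_{\hat k}=0$. Similarly $v_{\hat l}=0$, and so $f=Q$.

Lowering a single $u_k$ while preserving (3) would also preserve exactness and increase (4). Therefore
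$$u_k=\max\{0,\ \max_l(f-v_l-C_{ijkl})\}.$$
This gives statement 1. It also gives (5), because $C_{ijkl}-C_{ijk'l}\le\chi(d_{ik}-d_{ik'})+\alpha d_{kk'}$ for every $l$. Statement 2 follows from (5) and $d_{ik}-d_{ik'}\le d_{kk'}$. Statement 3 follows from (5) and $d_{kk'}\le d_{ik}+d_{ik'}$. □

For $0<\theta\le\frac12$, we *shave* a flat cut by replacing it with
$$\big(f-2\tau,\ (u-\tau)^+,\ (v-\tau)^+\big),\qquad\tau=\theta f/4,$$
where the operations are taken coordinatewise. The result satisfies (3), and its value at $X$ is $(1-\theta/2)Q_{ij}(X)$. Statement 3 of Lemma 3.1 remains true after shaving.

**Lemma 3.2.** *Suppose that all cuts in MP are flat or shaved. Then an optimal design of MP can be made proper, and remain optimal, by exchanging at most one link at each node. If every $\varphi_i$ is strictly increasing, then every optimal design of MP is proper.*

*Proof.* Suppose that $d(i,S_i)>\kappa d(i,H)$. Let $k$ be a nearest hub to $i$, and replace any $k'\in S_i$ by $k$. By statement 3 of Lemma 3.1, the value of no cut increases. By (A2), the link cost does not increase. It decreases if $\varphi_i$ is strictly increasing. □

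Algorithm 1 states the method. With flat cuts and link costs proportional to length, it is Algorithm 1 of [16] with a relative stopping tolerance.

---

**Algorithm 1:** Modified Benders decomposition with tolerance $\varepsilon\in(0,1)$

1. Set $UB=\infty$, and start with no cuts.
2. Solve MP for its value $LB$ and a proper optimal design $X$.
3. Set $UB=\min\{UB,Z(X)\}$.
4. **If** $LB\ge(1-\varepsilon)UB$ **then** stop.
5. For each pair, compute a flat cut at $X$. Add it to MP (*flat version*), or shave it and add the result (*shaved version*).
6. Go to Line 2.

---

### 3.2 Counting the Violations of One Pair

We say that a pair $e$ is *violated* in an iteration if $\eta_e(X)<(1-\theta)Q_e(X)$ at Line 2. In the shaved version, $\theta$ is also the shaving parameter.

**Lemma 3.3.** *No pair is violated in more than $V(\theta)$ iterations, where*
$$V(\theta)=\begin{cases}O\big(\theta^{-1}(65r/\theta)^{2rD}\log\Delta\big)&\text{in the flat version,}\\[2pt] O\big(\theta^{-1}4^{(64/\theta)^D}\log\Delta\big)&\text{in the shaved version.}\end{cases}$$

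*Proof.* Fix a pair $(i,j)$. It can only be violated when $Q=Q_{ij}(X)$ is positive. The *scale* of such an iteration is the integer $s$ with
$$(1+\theta/2)^s\le Q<Y:=(1+\theta/2)^{s+1}.$$
Any two positive values of $C_{ijkl}$ have ratio $O(\Delta)$, so there are $O(\theta^{-1}\log\Delta)$ scales. Two values $Q,Q'$ of the same scale satisfy $Q\ge(1-\theta/2)Q'$.

Let $\zeta=\theta/(16r)$ in the flat version, and $\zeta=\theta/16$ in the shaved version. For each scale, the ball $\{k:\chi d_{ik}<Y\}$ has diameter at most $2Y/\chi$. By repeated halving, we fix a partition of it into at most $M=(4/\zeta)^D$ cells of diameter at most $\zeta Y/\chi$. We partition the ball $\{l:\delta d_{jl}<Y\}$ in the same way, into cells of diameter at most $\zeta Y/\delta$.

The *type* of an iteration consists of its scale, the set of cells of the first ball that meet $S_i$, and the set of cells of the second ball that meet $S_j$. Each scale has at most $\min\{(M+1)^{2r},4^M\}$ types. It therefore suffices to show that the pair is not violated in an iteration whose type has occurred before.

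Let $X$ and $X'$ be the designs of an earlier and a later iteration of the same type. Let $(f,u,v)$ be the flat cut computed at $X$, so that $f=Q_{ij}(X)$ and $f<Y\le2f$. Consider a hub $k'\in S_i'$. If $k'$ lies outside the first ball, then $u_{k'}=0$ by statement 1 of Lemma 3.1. Otherwise $k'$ shares a cell with some $k\in S_i$. Since $u_k=0$, statement 2 gives $u_{k'}\le2\zeta Y\le4\zeta f$. Similarly, $v_{l'}\le4\zeta f$ for every $l'\in S_j'$.

In the flat version, the value of the cut at $X'$ is thus at least $f-8r\zeta f=(1-\theta/2)f$. In the shaved version we have $4\zeta f=\tau$. So the shaved coefficients vanish on $S_i'$ and $S_j'$, and the value is $f-2\tau=(1-\theta/2)f$. In both cases,
$$\eta_{ij}(X')\ge(1-\theta/2)^2Q_{ij}(X')\ge(1-\theta)Q_{ij}(X').\qquad\square$$

### 3.3 Convergence for the p-Hub Model

Lemma 3.3 alone would allow the pairs to be violated one after another, over a number of iterations proportional to $n^2$. Lemma 2.1 rules this out.

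**Theorem 3.4.** *Assume (A1) and (A2), and let $\theta=\varepsilon/2$. For the $p$-hub model, Algorithm 1 stops within $1+14\kappa p\,V(\theta)/\varepsilon$ iterations. This is*
$$O\big(p\log\Delta\cdot\varepsilon^{-2}(130r/\varepsilon)^{2rD}\big)$$
*in the flat version. In the shaved version it is $O\big(p\log\Delta\cdot\varepsilon^{-2}4^{(128/\varepsilon)^D}\big)$, for every $r$.*

*Proof.* Consider an iteration in which the algorithm does not stop. Let $X$ be its design, and let $\mathcal V$ be its set of violated pairs. Since $LB<(1-\varepsilon)Z(X)$,
$$\sum_eW_e\big(Q_e(X)-\eta_e(X)\big)=Z(X)-LB>\varepsilon R(X).$$
The pairs outside $\mathcal V$ contribute at most $\theta R(X)$ to the left side. Hence
$$\sum_{e\in\mathcal V}W_eQ_e(X)>\tfrac{\varepsilon}{2}R(X).$$
As $X$ is proper, Lemma 2.1 gives $\sum_{e\in\mathcal V}\sigma_e>\varepsilon/2$.

We sum this inequality over $T$ such iterations. By Lemma 3.3, each pair is counted at most $V(\theta)$ times. Therefore $T\varepsilon/2\le7\kappa p\,V(\theta)$. □

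### 3.4 Convergence When the Number of Hubs Is Free

In the free model, the master solutions may open any number of hubs, and Lemma 2.1 is not available. However, a design that leaves some nodes far from every hub can now be repaired by opening more hubs.

Metric facility location with weighted clients has a polynomial-time 3-approximation algorithm (Jain and Vazirani [11]). Since $R(X)\ge P(H)$ for every design, we can therefore compute a set $H^\circ$ with
$$\sum_{c\in H^\circ}F_c+P(H^\circ)\le3\,\mathrm{OPT}.$$
Assign each node $i$ with $o_i>0$ to a nearest node $c(i)$ of $H^\circ$. Let $N_c$ be the set of nodes assigned to $c$, and discard $c$ if this set is empty. Define
$$O_c=\sum_{i\in N_c}o_i,\qquad B_c=F_c+\sum_{i\in N_c}o_id_{ic},\qquad a_c=B_c/O_c,\qquad\lambda=2+16/\varepsilon .$$

Given a design $X$, we call $c\in H^\circ$ *remote* if $d(c,H)>\lambda a_c$. The *repaired design* $X'$ is obtained as follows. We open every remote $c$. Then, for each $i\in N_c$ with $c$ remote and $d(i,S_i)>d_{ic}$, we replace one hub of $S_i$ by $c$.

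**Theorem 3.5.** *Assume (A1) and (A2), and let $\theta=\varepsilon/4$. In Line 3 of Algorithm 1, use $Z(X')$ in place of $Z(X)$. Then, for the free model, the algorithm stops within $1+560\kappa V(\theta)/\varepsilon^2$ iterations. This is $O(\log\Delta)$ in the shaved version for fixed $\varepsilon$ and $D$, and in the flat version for fixed $\varepsilon$, $D$ and $r$.*

*Proof.* Let $\rho_i=d_{i,c(i)}+a_{c(i)}$, and give each pair the weight
$$b_{ij}=W_{ij}(\chi\rho_i+\alpha d_{ij}+\delta\rho_j).$$
Then
$$\sum_eb_e=\sum_io_i\rho_i+A\le2\sum_cB_c+A\le7\,\mathrm{OPT}.\tag{6}$$
Consider an iteration with design $X$ and violated set $\mathcal V$. Write
$$b(\mathcal V)=\sum_{e\in\mathcal V}b_e,\qquad U=\sum_{e\notin\mathcal V}W_eQ_e(X),\qquad B=\sum_{c\text{ remote}}B_c .$$
By the definition of a violated pair, $\Phi(X)+U\le LB/(1-\theta)$.

We first bound the cost of $X'$. If $c(i)$ is remote, then $d(i,S_i')\le d_{i,c(i)}\le\rho_i$. Otherwise, since $X$ is proper,
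$$d(i,S_i')\le\kappa\big(d_{i,c(i)}+\lambda a_{c(i)}\big)\le\kappa\lambda\rho_i .$$
So (2) gives $W_eQ_e(X')\le2\kappa\lambda b_e$. We use this bound for the violated pairs.

Each other pair keeps its path, except that a hub which has been replaced at an end $i$ is changed to $c(i)$. Changing the first hub from $k$ to $c$ adds at most
$$\chi d_{ic}-\chi d_{ik}+\alpha d_{ck}\le2\chi d_{ic}$$
per unit of flow. Changing the second hub to $c$ similarly adds at most $2\delta d_{jc}$. These additions, together with the costs of the new hubs, total at most $2B$. Link costs do not increase, by (A2). Hence
$$Z(X')\le\Phi(X)+U+2B+2\kappa\lambda\, b(\mathcal V).\tag{7}$$

We now bound $B$. Set $y_i=a_{c(i)}$ if $c(i)$ is remote and $d_{i,c(i)}\le2a_{c(i)}$, and set $y_i=0$ otherwise. By Markov's inequality, the nodes of $N_c$ within distance $2a_c$ of $c$ carry at least half of the weight $O_c$. Thus
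$$B\le2\sum_io_iy_i=2\sum_{i,j}W_{ij}(\chi y_i+\delta y_j).$$
Each term of the last sum is at most $b_{ij}$. Also $d(i,H)\ge(\lambda-2)y_i$ for every $i$, so by (1) each term is at most $W_{ij}Q_{ij}(X)/(\lambda-2)$. Using the first bound on $\mathcal V$ and the second elsewhere, we get
$$B\le2b(\mathcal V)+\frac{2U}{\lambda-2}.$$

Substituting into (7), and using $4/(\lambda-2)=\varepsilon/4$ and $2\kappa\lambda+4\le40\kappa/\varepsilon$, we obtain
$$Z(X')\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,LB+\frac{40\kappa}{\varepsilon}\,b(\mathcal V).$$
If the algorithm does not stop, then $LB<(1-\varepsilon)Z(X')$. The first term on the right is then less than $(1-\varepsilon/2)Z(X')$. It follows that
$$b(\mathcal V)>\frac{\varepsilon^2}{80\kappa}\,\mathrm{OPT}.$$
Summing over these iterations, and applying Lemma 3.3 and (6), gives the result. □

Now take $\alpha=0$, $\chi=\delta=\frac12$, $G=0$, $S_i=H$ for all $i$, and $W_{ij}=0$ for $i\ne j$. The two models become the $p$-median problem and the uncapacitated facility location problem.

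**Corollary 3.6.** *In every metric, the shaved version stops within $O(p\,\varepsilon^{-2}\log\Delta)$ iterations for the $p$-median problem. With the repair step, it stops within $O(\varepsilon^{-3}\log\Delta)$ iterations for uncapacitated facility location.*

*Proof.* A flat cut for $(i,i)$ has $f=d(i,H)$. Applying (3) with a nearest hub as one of the two indices gives $u_k,v_k\ge\frac12(f-d_{ik})^+$. These lower bounds satisfy (3), so they hold with equality. The shaved cut is therefore
$$\eta_{ii}\ge f'-\sum_k(f'-d_{ik})^+h_k,\qquad f'=(1-\theta/2)\,d(i,H).$$
In a later iteration of the same scale, every hub is at distance at least $f'$ from $i$. The cut then has value $f'$, and the pair is not violated. So Lemma 3.3 holds with $V(\theta)=O(\theta^{-1}\log\Delta)$. The proofs of Theorems 3.4 and 3.5 make no other use of the dimension. □

## 4 Lower Bounds

In this section, a Benders method starts with no cuts and solves MP to optimality in each iteration. Ties may be broken in any way. All instances satisfy (A1) and (A2).

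Let $\gamma=\chi+\delta$. In Sections 4.1–4.3, the only demands are unit demands of the form $(o,o)$, for which $Q_{oo}(X)=\gamma\, d(o,S_o)$. Taking $k=l$ in (3) gives $u_k+v_k\ge(f-\gamma d_{ok})^+$. Hence the value at $X$ of any cut for $(o,o)$ is at most
$$f-\sum_{k\in S_o}(f-\gamma d_{ok})^+ .\tag{8}$$

### 4.1 Optimality of Flat Cuts

We call a cut for $e$ *half-exact* at $X$ if its value at $X$ is at least $Q_e(X)/2$. This class contains the shaved cuts and all exact cuts. In particular, it contains the Magnanti–Wong cuts for every core point.

**Theorem 4.1.** *For all integers $q,J\ge1$ and every $K\ge1$, there is an instance of U2ApHMP with $p=3q-1$, $D\le3$ and $\Delta=O(Kq\,12^J)$ that has the following property. If each iteration adds any set of cuts that are half-exact at its design, then $LB<\mathrm{OPT}/K$ in each of the first $qJ$ iterations.*

For fixed $K$ and $J\ge\log q$, this is $\Omega(p\log\Delta)$ iterations. So the order of Theorem 3.4 cannot be improved by any selection among these cuts.

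*Proof.* Let
$$\omega=2\gamma+2,\qquad\mu=K3^{J+1}\omega/\gamma,\qquad\ell_j=4^{J-j}\mu,\qquad L=4^J\mu .$$
There are $q$ clusters. Each has three *centres*, three *guards*, and two *satellites* of each level $j=1,\dots,J$. The distances are as follows.

* Two centres of a cluster are at distance $1$.
* A satellite of level $j$ is at distance $\ell_j$ from each centre of its cluster, and at distance $|\ell_j-\ell_{j'}|$ from its satellites of level $j'$.
* The $s$-th guard of a cluster is at distance $L+1$ from the $s$-th centre, and at distance $L$ from every other node of the cluster.
* Nodes in different clusters $c$ and $c'$ are at distance $2L|c-c'|$.

The triangle inequality holds, and the largest distance is at most $2Lq$, while the smallest positive one is $1$. A subset of one cluster splits into six singletons and two intervals of satellites, each of at most half its diameter. A subset that meets several clusters splits into two ranges of clusters. If such a range is a single cluster, we also split off its three guards. Hence $D\le3$.

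The hub cost is $0$ at a centre, $3^j\omega$ at a satellite of level $j$, and $\gamma\mu$ at a guard. A link of length $d\le L$ costs $d/(2nL)$, so all such links in a design cost at most $1$ in total. A link of length $d>L$ costs $\gamma\mu+d$. The first centre $o$ of each cluster has the demand $W_{oo}=1$.

Call a design *admissible* if it opens no guard and has no link longer than $L$. Every other design has $\Phi(X)\ge\gamma\mu$. In an admissible design, all links stay within clusters, and the $s$-th guard needs two hubs other than the $s$-th centre. So every cluster has at least two hubs, and if it has exactly two, then both are satellites. Since $p=3q-1$, some cluster has exactly two hubs. Its demand costs at least $\gamma\ell_J=\gamma\mu$. Therefore $\mathrm{OPT}\ge\gamma\mu$.

Call a cluster *standard* if its hubs are exactly its three centres. If each node of a standard cluster is linked to its two nearest hubs, then these links have length at most $L$ and $\eta_{oo}=Q_{oo}=0$.

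The *depth* of a cluster is the largest level of a satellite opened in it in an earlier iteration, or $0$ if there is none. We prove the following by induction for each of the first $qJ$ iterations:

* $LB<3^{J+1}\omega$, which is at most $\mathrm{OPT}/K$;
* the design is admissible, one cluster has exactly two hubs, and all other clusters are standard;
* the sum of the depths increases by at most one.

At the start of such an iteration, the sum of the depths is less than $qJ$. So a cluster $c$ of least depth has depth $j<J$. Consider the design that opens the two satellites of level $j+1$ in $c$, makes every other cluster standard, and uses nearest links. By induction, each existing cut for the demand of $c$ is of one of two kinds.

If the cut was generated when $c$ was standard, then its value at that time was nonnegative. So (8) gives $0\le f-2(f-\gamma)$. Hence $f\le2\gamma$, and the value of the cut is at most $2\gamma$ at every design.

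Otherwise, the cut was generated when $o$ was linked to two satellites of level at most $j$. Then $f\ge\gamma\ell_j/2=2\gamma\ell_{j+1}$. By (8), its value at the design under consideration is at most $2\gamma\ell_{j+1}-f\le0$.

It follows that
$$LB\le2\cdot3^{j+1}\omega+2\gamma+1<3^{j+2}\omega\le3^{J+1}\omega .$$
So the optimal design of MP is admissible, and it opens no satellite of level greater than $j+1$. Let $c'$ be a cluster in which it has exactly two hubs.

Suppose that it opens a satellite outside $c'$. Make all clusters other than $c'$ standard, with nearest links. This keeps $p$ hubs, saves at least $3\omega$ in hub costs, adds at most $1$ in link costs, and increases no $\eta_e$. This contradicts optimality. Hence the $3(q-1)$ hubs outside $c'$ are centres, and all those clusters are standard.

Only the depth of $c'$ can change. It was at least $j$, and no level greater than $j+1$ is opened, so it increases by at most one. This completes the induction. □

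### 4.2 Choice of Core Points

The usual core point for U2ApHMP is uniform, with $z_{ik}=2/n$. Papadakos [18] proposed moving the core point towards the master solutions. We show that the Magnanti–Wong rule, that is, (4) with $m_0=1$ over the exact cuts, can be slow with either choice.

**Theorem 4.2.** *For all $n\ge5$ and $K\ge1$, there is an instance of U2ApHMP with $p=2$ and $G=0$ on $n$ equally spaced points of a line with the following properties.*

1. *Suppose that each iteration adds a Magnanti–Wong cut whose core point is a convex combination of the uniform point, with positive weight, and the designs found so far. Then $LB<\mathrm{OPT}/K$ in each of the first $\lfloor(n-3)/2\rfloor$ iterations.*
2. *With flat cuts, $LB=UB$ in the second iteration.*

*Proof.* Let $N=\{0,\dots,n-1\}$ and $d_{kl}=|k-l|$, with the single demand $W_{00}=1$. Since $p=r_0=2$, a design is a set of two hubs. Let $\bar b=\lfloor(n-1)/2\rfloor$ and $\nu=\gamma/(2K)$. Set
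$$F_1=0,\qquad F_b=\nu(2-b/n)\quad(2\le b\le\bar b),$$
and let all other hubs cost $3\gamma$. The costs $F_b$ decrease with $b$ and lie between $3\nu/2$ and $2\nu$. So the designs with $\Phi(X)<2\nu$ are exactly the sets $\{1,b\}$ with $2\le b\le\bar b$, and $\mathrm{OPT}=\gamma+F_{\bar b}$.

For the first statement, we show by induction that MP selects $\{1,b\}$ for $b=\bar b,\bar b-1,\dots,2$ in turn. Suppose that it has just selected $\{1,b\}$, and let $m_k$ be the coordinate $z_{0k}$ of the core point. The uniform point puts mass $2b/n<1$ on $\{0,\dots,b-1\}$, and every design found so far puts mass $1$ on this set. Hence $\sum_{k<b}m_k<1$.

An exact cut at $\{1,b\}$ has value $\gamma$, so (8) gives $f\le\gamma b$. Its objective (4) is at most
$$f-\sum_km_k(f-\gamma k)^+,$$
which is strictly increasing for $f\le\gamma b$. At $f=\gamma b$, this bound is attained by the exact cut with $u_k=\chi(b-k)^+$ and $v_k=\delta(b-k)^+$. So every Magnanti–Wong cut has $f=\gamma b$. By (8), its value at $\{1,b'\}$ with $2\le b'<b$ is at most
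$$\gamma b-\gamma(b-1)-\gamma(b-b')\le0 .$$

Thus the designs already selected have objective value at least $\gamma\ge2\nu$ in MP, while each remaining design $\{1,b'\}$ has objective value $F_{b'}$. If $b>2$, the next design is therefore $\{1,b-1\}$. In all these $\bar b-1$ iterations we have $LB<2\nu<\mathrm{OPT}/K$.

For the second statement, the first design is $\{1,\bar b\}$, which is optimal. Its flat cut has $f=\gamma$ and $u_1=v_1=0$. By (5), $u_k=v_k=0$ for all $k\ge1$. So the cut has value $\gamma$ at every design that does not open node $0$, and the second iteration has $LB=\gamma+F_{\bar b}$. □

### 4.3 The Need for Shaving

Only the shaved version has a bound that is independent of $r$. We show that no choice of exact cuts has such a bound, even for facility location on a line.

**Theorem 4.3.** *For all integers $J\ge1$ and every $K\ge1$, there is an instance of the free model with multiple allocation, on a line, with $n=2J^2+1$ and $\Delta=2J$, that has the following property. If each iteration adds any set of cuts that are exact at its design, then $LB<\mathrm{OPT}/K$ in each of the first $J$ iterations.*

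On these instances, for fixed $\varepsilon$, Theorem 3.5 gives $O(\log n)$ iterations with shaved cuts. Exact cuts need $\Omega(\sqrt n)$.

*Proof.* Place a node $o$ at the origin, with $W_{oo}=1$ and $F_o=3\gamma$. For $j=1,\dots,J$, place $2J$ nodes of level $j$ at the point $\ell_j=2-j/J$. Each of them has hub cost $\nu(2J+1)^j$, where $\nu=\gamma(2J+1)^{-J-1}/K$. Then $\mathrm{OPT}\ge\gamma$.

Suppose that the earlier iterations have opened only nodes of level at most $j$, where $0\le j<J$, and have not opened $o$. Then every existing cut has $f\ge\gamma\ell_j$. Consider the design that opens all nodes of level $j+1$ and links $o$ to each of them. By (8), the value of an existing cut at this design is at most
$$f-2J(f-\gamma\ell_{j+1})\le\gamma\ell_j-2\gamma\le0 .$$
Hence $LB<\nu(2J+1)^{j+2}\le\gamma/K$. So the present iteration opens neither $o$ nor a node of level greater than $j+1$. The result follows by induction. □

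### 4.4 General Metrics

Our last bound applies to arbitrary cuts, however they are generated.

**Theorem 4.4.** *Let $\alpha>0$, $r_0=r\ge1$ and $0<\xi<1$. There are a constant $\varepsilon_0>0$, depending only on $\chi,\alpha,\delta$, and an integer $p$, depending only on $r$ and $\xi$, such that the following holds for infinitely many $n$. There is an instance of the $p$-hub model with $n$ nodes, $G=0$ and all positive distances in $\{1,2\}$, for which every MP with at most $n^{(1-\xi)r}$ cuts per pair has $LB<(1-\varepsilon_0)\mathrm{OPT}$.*

Every metric on $n$ points has $D\le\lceil\log_2n\rceil$. So a method that adds one cut per pair in each iteration can need $2^{(1-\xi)r(D-1)}$ iterations, with $p$ and $\Delta$ fixed. The exponential dependence on $rD$ in the flat version of Theorem 3.4 is therefore unavoidable.

*Proof.* Fix an integer $q>1+8r/\xi$, and let $p=qr$ and $\pi=\binom q2$. Take clients $1,\dots,q$ and disjoint pools $N_1,\dots,N_q$ of $m$ nodes each, so that $n=q(m+1)$. Join each two nodes of different pools independently with probability $\rho=m^{-\xi/2}$. Let $s=\lceil4\rho^{-1}\ln m\rceil$. For large $m$, some outcome has both of the following properties.

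(i) Any two sets of $s$ nodes, taken from two different pools, are joined by an edge. This fails with probability at most $q^2m^{2s}e^{-\rho s^2}=o(1)$.

(ii) For every choice of $r$ nodes from each pool, fewer than $\pi/2$ pairs of the chosen sets are joined by an edge. This fails with probability at most $m^{rq}2^{\pi}(r^2\rho)^{\pi/2}$, which is $o(1)$ by the choice of $q$.

Joined nodes are at distance $1$, as are client $a$ and each node of $N_a$. All other distinct nodes are at distance $2$. Let $W_{ab}=1$ for clients $a<b$, and set
$$c=\chi+\alpha+\delta,\qquad\beta=\min\{\alpha,\chi-\alpha,\delta-\alpha\}.$$
Hubs cost $0$ in the pools and $\pi(c+\beta)$ at the clients.

Suppose that no client is a hub. Then the pair $(a,b)$ costs $c$ if $S_a\cap N_a$ and $S_b\cap N_b$ are joined by an edge, and it costs at least $c+\beta$ otherwise. By (ii), $\mathrm{OPT}\ge\pi(c+\beta/2)$.

Now choose each $S_a$ as a uniformly random $r$-subset of $N_a$. Open these $p$ hubs, and allocate the remaining nodes arbitrarily. This design has $\Phi(X)=0$, and $Q_{ab}(X)\le c+\alpha$ for all $a<b$.

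Fix a cut $(f,u,v)$ for $(a,b)$. Let $I$ consist of $s$ nodes of $N_a$ with the smallest values of $u$. Let $y=\max_{k\in I}u_k$, and let
$$I'=\{l\in N_b: v_l<f-c-y\}.$$
By (3), no edge joins $I$ and $I'$. So $|I'|<s$ by (i). If the cut has value greater than $c$, then either $S_a\subseteq I$, or some $k\in S_a$ has $u_k\ge y$ and hence $S_b\subseteq I'$. This has probability at most $2(s/m)^r$.

With at most $n^{(1-\xi)r}$ cuts for the pair, the expected value of $\eta_{ab}(X)$ is therefore at most
$$c+2\alpha\, n^{(1-\xi)r}(s/m)^r=c+o(1).$$
Hence $LB\le\pi(c+o(1))$. For $\varepsilon_0=\beta/(4c)$, we have $(1-\varepsilon_0)\mathrm{OPT}\ge\pi(c+\beta/8)$, and the result follows for large $m$. □

## 5 Conclusions

Under (A1) and (A2), for a fixed relative gap and bounded doubling dimension, we have determined the worst-case number of multi-cut Benders iterations for U2ApHMP. It is of order $p\log\Delta$ once $\Delta$ exceeds a fixed power of $p$. The rule that Mokhtar et al. [16] found by experiment attains this order, and the Magnanti–Wong rule with the uniform core point does not. The guarantee comes from setting $m_0=0$, which makes each cut local to the current routing cost. The particular positive weights play no part in it. With multiple allocation and a free number of hubs, a logarithmic bound is possible with shaved cuts and impossible with exact cuts alone.

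The constants in our upper bounds for hub location are far larger than the iteration counts seen in practice, and we have not determined the best dependence on $\varepsilon$. Theorems 4.1–4.3 concern cuts generated at integer master solutions, and do not cover separation at fractional points. Theorem 4.1 uses link costs that limit the length of a link. It remains open whether the factor $p$ is necessary when there are no link costs.
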